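\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{innermech}{Mechanism}
\newenvironment{mechanism}[1]
  {\renewcommand\theinnermech{#1}\innermech}
  {\endinnermech}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\title{Who Can Share Control of a Facility\\ under Double-peaked Preferences?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strategyproof facility location when every agent wants the facility at the same distance $b>0$ from her location. On the line, these are the symmetric \emph{double-peaked preferences} of Filos-Ratsikas, Li, Zhang and Zhang; in Euclidean space $\R^d$, the peaks of an agent form a sphere. We ask how many agents can share control of the facility, and we answer the question for deterministic, position invariant mechanisms, for every number of agents $n$ and every dimension $d$. On the line, any number can: such a mechanism either has a dictator, or always outputs the leftmost peak of a fixed coalition, or always outputs its rightmost peak. For $d\ge2$, two agents can and three cannot: such a mechanism either has a dictator or outputs a compromise between two fixed agents, and the other agents can only break ties. The compromise is determined by a \emph{self-dual cone}, and every self-dual cone occurs. It follows that an anonymous, position invariant and strategyproof deterministic mechanism exists if and only if $d=1$ or $n\le2$. On the line there are exactly two, which was previously known only for two agents. It also follows that every deterministic, position invariant and strategyproof mechanism has an approximation ratio of at least $n-1$ for the social cost.
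\end{abstract}

\section{Introduction}

We consider a planner who has to place one \emph{facility} using the locations reported by self-interested agents. Each agent wants the facility to be near her, but not too near. Filos-Ratsikas, Li, Zhang and Zhang \cite{FLZZ} modelled this by a cost that is smallest at distance $b$ from the agent and grows linearly as the distance moves away from $b$. On a street, an agent then has two \emph{peaks}, one on each side. In a town, she has a whole circle of them.

A mechanism is \emph{strategyproof} if no agent can gain by lying, and \emph{position invariant} if shifting all the reports shifts the facility by the same vector. One mechanism with both properties always builds at a peak of a fixed agent. On the line, \cite{FLZZ} found a more equitable one, which builds at the leftmost of all the peaks. It treats the agents equally, and each of them can pull the facility as far to the left as she likes. In this sense all $n$ agents share control.

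How many agents can share control in a town? For single-peaked preferences ($b=0$) the dimension makes no difference, because one can take the minimum or the median in each coordinate. For $b>0$ this breaks down. When the coordinate-wise outcome lands too close to an agent, it has to be pushed away from her, and the other agents disagree about the direction. One might expect that only dictatorships survive.

It turns out that two agents can still share control on equal terms. Let each of them insist that the facility lie to her north-east, at distance at least $b$. There is always a point that is both the first agent's favorite in the region allowed by the second, and the second agent's favorite in the region allowed by the first. For example, let $b=1$. For agents at $(0,5)$ and $(5,0)$ this point is $(5,5)$, and for agents at $(0,0)$ and $(5,3)$ it is $(5,4)$. Building there is strategyproof. We show that, among deterministic position invariant mechanisms in dimension at least two, this example is essentially the only alternative to dictatorship. The quadrant can be replaced by any self-dual cone, but by no other region, and a third agent cannot be added.

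\subsection{Double-peaked preferences and earlier characterizations}

The closest work is \cite{FLZZ}. It proves that for \emph{two agents on the line}, the leftmost-peak and rightmost-peak mechanisms (Mechanism M2 there) are the only anonymous, position invariant and strategyproof ones. From this it derives a lower bound of $1+b/c$ on the social cost ratio of such mechanisms for even $n$, where $c$ is the minimum cost of an agent. It asks for a characterization with more agents and for a lower bound that grows with $n$. It also mentions circles of peaks as a possible extension, without studying them. Cole and Jangir \cite{CJ} consider the same cost on the line and in the plane, but in their model the locations are public and the preferred distances are private.

Much more is known for single-peaked preferences. Moulin \cite{Moulin} characterized the generalized medians on the line, and Procaccia and Tennenholtz \cite{PT} initiated the study of approximation ratios. In higher dimensions, characterizations under various additional assumptions appear in \cite{BJ,KR,PSS,TYZ,Jia}. Gravin and Jia \cite{GJ} proved that the coordinate-wise median has a ratio below $1.55$ for the sum of Euclidean distances in every dimension. Closest to our two-agent analysis is Lin \cite{Lin}. He showed that a unanimous, position invariant and strategyproof mechanism for two single-peaked Euclidean agents places the facility where the two agents are seen at a right angle, and he determined the anonymous such mechanisms in the plane. Our Lemmas \ref{lem:slide} and \ref{lem:angle} adapt his arguments to $b>0$. We also use the method of option sets \cite{BP}, the merging of co-located agents \cite{LSWZ,FLZZ}, and Moreau's decomposition \cite{Moreau}.

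\subsection{Our results}

Our main result (Theorem \ref{thm:main}) describes the deterministic, position invariant and strategyproof mechanisms for every $n$ and $d$. Either some agent always gets a peak, or one of the following holds.
\begin{itemize}
\item $d=1$, and the facility is always at the leftmost peak, or always at the rightmost peak, of a fixed coalition.
\item $d\ge2$, and the facility is always a compromise between two fixed agents, defined by a self-dual cone.
\end{itemize}
Every dictator, every coalition, and every choice of a pair and a self-dual cone occurs. We assume neither anonymity, nor continuity, nor efficiency. The theorem determines the outcome up to ties for the dictator or for the ruling pair. We do not classify the ways in which those ties can be broken.

Call an agent \emph{influential} if she can move the facility arbitrarily far when all the others report the same fixed point. The theorem shows that there is always an influential agent, so no mechanism in the class ignores a single outlier as the median does. It also shows that for $d\ge2$ there are at most two.

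Both questions of \cite{FLZZ} mentioned above are answered as special cases. The characterization of anonymous mechanisms on the line holds for every $n$. The lower bound for the social cost rises to $n-1$, which is tight when $n\ge2+2b/c$. That paper also conjectures that no deterministic strategyproof mechanism has a constant ratio; our bound proves this for position invariant mechanisms, and we make no claim about the others. Finally, we show that randomization avoids these limitations in every dimension. Table \ref{tab} summarizes the deterministic results.

\begin{table}[t]
\centering
\caption{Deterministic, position invariant and strategyproof mechanisms for $n\ge2$ agents. The value $n-1$ is a lower bound for every $n$, and it is attained when $n\ge2+2b/c$. The last column lists known facts for comparison.}
\label{tab}
\begin{tabular}{|l|cc|c|}
\hline
&\multicolumn{2}{c|}{\textbf{Double-peaked}}&\textbf{Single-peaked}\\
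&$d=1$&$d\ge2$&any $d$\\ \hline
Largest number of influential agents&$n$&$2$&$n$\\
Anonymous mechanisms&exactly two&exist iff $n=2$&exist\\
Best ratio for the social cost&$n-1$&$n-1$&$<1.55$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents, and agent $i$ is located at $x_i\in\R^d$. We call $\x=(x_1,\dots,x_n)$ a \emph{profile}. For constants $b,c>0$, a facility at $y$ costs her
\[
\cost(y,x_i)=c+\psi(y-x_i),\qquad\text{where }\psi(v)=\bigl|\,\|v\|-b\,\bigr|
\]
and the norm is Euclidean. For $d=1$ this is the cost function of \cite{FLZZ}. The \emph{peaks} of a location $x$ are the points at distance $b$ from it. An agent is \emph{satisfied} if the facility is at one of her peaks. The \emph{social cost} is the sum of the agents' costs, and the \emph{approximation ratio} of a mechanism is the supremum, over profiles, of its social cost divided by the minimum one.

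A \emph{mechanism} is a map $f:(\R^d)^n\to\R^d$; mechanisms are deterministic except in Section \ref{sec:rand}. It is \emph{strategyproof} if $\cost(f(\x),x_i)\le\cost(f(z,\x_{-i}),x_i)$ for all $\x$, $i$ and $z$. It is \emph{position invariant} if $f(x_1+t,\dots,x_n+t)=f(\x)+t$ for all $t\in\R^d$, and \emph{anonymous} if permuting the reports does not change the outcome. We call a mechanism \emph{admissible} if it is strategyproof and position invariant. A \emph{dictator} is an agent who is satisfied on every profile.

\emph{In all lemmas and proofs we rescale so that $b=1$, unless $b$ is written explicitly.} For $v\ne0$ we write $\hat v=v/\|v\|$.

\paragraph{Option sets.} The \emph{option set} $O_i(\x_{-i})$ is the closure of $\{f(z,\x_{-i}):z\in\R^d\}$. If $f$ is strategyproof, then $f(\x)$ minimizes the cost of agent $i$ over this set. We will often use the following immediate consequences.
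\begin{itemize}
\item If she has an option at distance $r\ge1$, the outcome is within distance $r$ of her.
\item If the outcome is at distance more than $2$ from her, it is a nearest option.
\item If her options include a ray that starts within distance $1$ of her, she is satisfied.
\item If reporting $z$ would yield a peak of $z$, then $\psi(f(\x)-x_i)\le\|x_i-z\|$.
\end{itemize}

For $T\subseteq N$, we write $z_T$ when all the members of $T$ report $z$.

\begin{lemma}\label{lem:merge}
Let $f$ be strategyproof, and fix $\x$ and a nonempty $T\subseteq N$.
\begin{enumerate}[(a)]
\item For every $z$, we have $\psi(f(z_T,\x_{-T})-z)\le\psi(f(\x)-z)$.
\item $f(\x)$ lies in the closed convex hull $H$ of $\{f(z_T,\x_{-T}):z\in\R^d\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), change the reports in $T$ to $z$ one at a time. By strategyproofness, no step increases the cost of an agent located at $z$. For (b), suppose that $y=f(\x)\notin H$. Then some unit vector $u$ has $\ip{h-y}{u}<0$ for all $h\in H$. The location $z=y+u$ has $y$ as a peak, but it is at distance more than $1$ from every point of $H$. This contradicts (a).
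\end{proof}

By part (a), we can \emph{merge} a coalition into a single agent, whose report is copied by all the members. Merging preserves admissibility.

The next lemma describes what happens when an agent \emph{slides} towards the position from which the current outcome would be a peak.

\begin{lemma}\label{lem:slide}
Let $f$ be strategyproof, $y=f(\x)$ and $x_i=y-ru$, where $\|u\|=1$ and $r\ge0$. Let $s$ lie in the closed interval between $r$ and $1$. If agent $i$ moves to $x_i'=y-su$, the new outcome is $y$ or $y-2u$. If $r>2$, it is $y$.
\end{lemma}

\begin{proof}
Assume $s\ne r$, and let $y'$ be the new outcome. Strategyproofness at $x_i$ and at $x_i'$ gives
\[
|r-1|\le\psi(y'-x_i)\le\psi(y'-x_i')+\bigl|\,\|y'-x_i\|-\|y'-x_i'\|\,\bigr|\le|s-1|+|r-s|=|r-1|.
\]
So equality holds throughout. In particular $y'$ is on the line through $x_i$ and $x_i'$, and not strictly between them. That is, $y'=y+\tau u$, where $r+\tau$ and $s+\tau$ are both nonnegative or both nonpositive.

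In the first case, $(r+\tau-1)^2=(r-1)^2$ and $(s+\tau-1)^2=(s-1)^2$, and subtracting gives $\tau=0$. In the second case, $(r+\tau+1)^2=(r-1)^2$ and $(s+\tau+1)^2=(s-1)^2$. This gives $\tau=-2$, and hence $r\le2$.
\end{proof}

\paragraph{Cones.} The dual of a cone $K\subseteq\R^d$ is the closed convex cone $K^*=\{l:\ip kl\ge0\text{ for all }k\in K\}$. We use the following standard facts about a closed convex cone $K$ (see \cite{Rock}). We have $K^{**}=K$. A point of $K^*$ is interior if and only if its inner product with every nonzero point of $K$ is positive. Such points exist if $K$ contains no line. Finally, by Moreau's theorem \cite{Moreau}, every $w\in\R^d$ can be written in exactly one way as $w=k-l$ with $k\in K$, $l\in K^*$ and $k\perp l$.

A cone is \emph{self-dual} if $K=K^*$. A self-dual cone contains no line and has nonempty interior. If one self-dual cone contains another, they are equal. The self-dual cones in $\R$ are the two half-lines, and those in $\R^2$ are the rotated quadrants. In higher dimensions there are many more, such as the circular cone of half-angle $45^\circ$ and the cone of positive semidefinite matrices.

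\section{A cone mechanism for two agents}

We begin with the positive result. Fix a self-dual cone $K$. For any cone $L$, let $L^+=\{l\in L:\|l\|\ge b\}$. The region \emph{allowed} by an agent at $x$ is $R(x)=x+K^+$.

\begin{definition}
A point $y\in R(x_1)\cap R(x_2)$ is a \emph{$K$-compromise} of $x_1$ and $x_2$ if it minimizes $\cost(\cdot,x_2)$ over $R(x_1)$ and minimizes $\cost(\cdot,x_1)$ over $R(x_2)$. We denote the set of these points by $G_K(x_1,x_2)$. A two-agent mechanism that always outputs a $K$-compromise is a \emph{$K$-mechanism}.
\end{definition}

\begin{mechanism}{Cone}\label{mech:cone}
On the profile $(x_1,x_2)$, output the lexicographically largest point of $G_K(x_1,x_2)$.
\end{mechanism}

On the line, the two half-lines give $\max\{x_1,x_2\}+b$ and $\min\{x_1,x_2\}-b$. In general, it is not obvious that a compromise exists.

\begin{lemma}\label{lem:comp}
Let $G=G_K(x_1,x_2)$.
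\begin{enumerate}[(a)]
\item If $x_1=y-su$ and $x_2=y-tv$, where $u,v\in K$ are orthonormal and $s,t\ge1$, then $G=\{y\}$.
\item $G$ is nonempty and compact. If it has more than one point, then one of the two agents is satisfied by all of its points.
\item If $x_2-x_1\in K$, then agent $2$ is satisfied by all the points of $G$.
\item For every $x_2$ and every $y\in R(x_2)$, there is an $x_1$ with $G=\{y\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The region $R(x_1)$ contains $y$ and lies in the half-space $\{z:\ip{z-y}{v}\ge0\}$. In this half-space, $y$ is the unique point nearest to $x_2$, at distance $t\ge1$. So $y$ is the unique best point of $R(x_1)$ for agent $2$. The argument for agent $1$ is symmetric.

(b) $G$ is closed and bounded, and each agent has the same cost at all of its points. So it suffices to show that either (a) applies or some compromise satisfies one of the agents. Write $x_2-x_1=k-l$ with $k,l\in K$ and $k\perp l$, and let $m=x_1+k=x_2+l$. If $\|k\|,\|l\|\ge1$, then (a) applies, so assume otherwise.

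Let $u$ maximize $\ip{u}{x_2-x_1}$ over the unit vectors of $K$. If $k\neq0$ we take $u=\hat k$, and the maximum is $\|k\|$. If $k=0$, the maximum is at most $0$. Expanding $\|x_1+su'-x_2\|^2$ for $s\ge1$ and unit $u'\in K$ shows that
\[
y_1=x_1+\max\{1,\|k\|\}\,u
\]
is a point of $R(x_1)$ nearest to $x_2$. Since $y_1\in m+K$, we have $y_1-x_2\in K$ and $\|y_1-x_2\|\ge\|l\|$. Define $y_2\in R(x_2)$ symmetrically.

\textbf{Case 1:} $\|k\|\le1$ and $\|y_1-x_2\|\ge1$ (symmetrically, $\|l\|\le1$ and $\|y_2-x_1\|\ge1$).

Then $y_1$ lies in $R(x_2)$, is a peak of agent $1$, and is a best point of $R(x_1)$ for agent $2$. So it is a compromise.

\textbf{Case 2:} Otherwise.

Say $\|k\|<1$. Then $\|y_1-x_2\|<1$, so $\|l\|<1$, and so $\|y_2-x_1\|<1$. Also $\|y_1-x_1\|=\|y_2-x_2\|=1$. Hence every $y$ on the segment $[y_1,y_2]$ has $y-x_i\in K$ and $\|y-x_i\|\le1$ for $i=1,2$. Fix a unit vector $e\in K$. There is a unique $t_i(y)\ge0$ with $\|y+t_i(y)e-x_i\|=1$, and it is continuous in $y$. Since $t_1(y_1)=0$ and $t_2(y_2)=0$, some $y$ on the segment has $t_1(y)=t_2(y)$. The point $y+t_1(y)e$ lies in both regions and satisfies both agents.

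(c) For any unit vector $u\in K$, the peak $x_2+u$ lies in $R(x_1)$.

(d) We may take $x_2=0$. Let $a$ minimize $\ip ay$ over the unit vectors of $K$, and let $x_1=y-a$. The points of $R(x_1)$ are $y+k-a$ with $k\in K^+$. Since $\ip ky\ge\ip{\hat k}y\ge\ip ay$, we have $\|y+k-a\|^2\ge\|y\|^2+\|k-a\|^2$. As $\|y\|\ge1$, the point $y$ is the unique best point of $R(x_1)$ for agent $2$. It is also a peak of agent $1$.
\end{proof}

\begin{theorem}\label{thm:cone}
For every self-dual cone $K$, every $K$-mechanism is strategyproof. Mechanism \ref{mech:cone} is also anonymous and position invariant.
\end{theorem}

\begin{proof}
Whatever agent $2$ reports, the outcome lies in $R(x_1)$, and the truth gives her a best point of that set. The same holds for agent $1$. Mechanism \ref{mech:cone} is well defined by Lemma \ref{lem:comp}(b). The set $G_K$ is symmetric in its two arguments and commutes with shifts.
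\end{proof}

By Lemma \ref{lem:comp}(d), the option sets of a $K$-mechanism are exactly $O_2(x_1)=R(x_1)$ and $O_1(x_2)=R(x_2)$.

\section{Strategyproof mechanisms}

We now show that there is nothing else.

\begin{theorem}\label{thm:main}
Let $n,d\ge1$ and $b>0$. Every deterministic, strategyproof and position invariant mechanism $f$ satisfies one of the following.
\begin{enumerate}[(i)]
\item $f$ has a dictator.
\item $d=1$, and there is a set $C$ of at least two agents such that $f(\x)=\min_{i\in C}x_i-b$ for all $\x$, or $f(\x)=\max_{i\in C}x_i+b$ for all $\x$.
\item $d\ge2$, and there are two agents $i\ne j$ and a self-dual cone $K$ such that $f(\x)\in G_K(x_i,x_j)$ for all $\x$.
\end{enumerate}
Conversely, every dictator in (i), both rules for every $C$ in (ii), and every triple $(i,j,K)$ in (iii) arise from such a mechanism.
\end{theorem}

We first treat two agents. The general case then follows by merging agents and by sending agents to infinity.

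\subsection{Two agents}

Throughout this subsection, $f$ is an admissible mechanism for two agents. Let $P=O_2(0)$ and $Q=O_1(0)$. A pair $(p,q)$ is \emph{realized} if $(p,q)=(f(\x)-x_1,f(\x)-x_2)$ for some $\x$. By position invariance, every $w\in\R^d$ equals $p-q$ for exactly one realized pair. The first components of the realized pairs are dense in $P$, and the second components are dense in $Q$. Strategyproofness says that
\[
\text{$p$ is a best point of $P$ for an agent at $p-q$, and $q$ is a best point of $Q$ for an agent at $q-p$.}
\]
If $(ru,q)$ is realized and $u,r,s$ are as in Lemma \ref{lem:slide}, then $(su,q)$ or $((s-2)u,q-2u)$ is realized, and it is the former if $r>2$. All the statements below also hold with the two agents exchanged.

\begin{lemma}\label{lem:angle}
Let $\|v\|=1$, and suppose that $(p,tv)$ is realized for all $t$ in an interval of positive length. Then either $\|p\|=1$, or $\|p\|>1$ and $p\perp v$.
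\end{lemma}

\begin{proof}
Take $t$ in the interior of the interval. For all small $\tau$ we have $(t+\tau)v\in Q$, and so $\psi(p+\tau v)\ge\psi(p)$. If $\|p\|<1$, a small $\tau\ne0$ with $\tau\ip pv\ge0$ violates this. If $\|p\|>1$, then $\tau=0$ is a local minimum of $\|p+\tau v\|$, so $p\perp v$.
\end{proof}

The \emph{asymptotic cone} of a nonempty set $A$ is the set of limits of sequences $\epsilon_ma_m$ with $a_m\in A$ and $\epsilon_m\downarrow0$. Let $K$ and $L$ be the asymptotic cones of $P$ and $Q$.

\begin{lemma}\label{lem:dual}
We have $L=K^*$, $K=L^*$, $K^+\subseteq P$ and $L^+\subseteq Q$. Moreover, $\ip vp\ge0$ for all $p\in P$ and all $v$ on the boundary $\partial L$.
\end{lemma}

\begin{proof}
Let $v\in L$ be a unit vector. There are realized pairs $(p_m,q_m)$ with $\|q_m\|\to\infty$ and $\hat q_m\to v$. Sliding agent $2$ shows that $t\hat q_m\in Q$ for $1\le t\le\|q_m\|$ and large $m$. Hence $L^+\subseteq Q$, and symmetrically $K^+\subseteq P$.

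By sliding agent $1$, we may replace $p_m$ with $\hat p_m$ whenever $\|p_m\|>2$. So assume $\|p_m\|\le2$. For large $m$, the outcome is a nearest option for agent $2$, that is, $\|q_m+p-p_m\|\ge\|q_m\|$ for every $p\in P$. Squaring and dividing by $\|q_m\|$ gives
\begin{equation}\label{eq:support}
\liminf_{m\to\infty}\ \ip{\hat q_m}{p-p_m}\ge0\qquad\text{for all }p\in P.
\end{equation}
Thus $\ip v\cdot\ge-2$ on $P$, and so $\ip v\cdot\ge0$ on $K$. This proves $L\subseteq K^*$, and equally $K\subseteq L^*$.

Now fix $w$, and let $(p_m,q_m)$ be the realized pair with $p_m-q_m=mw$. For a fixed $q\in Q$ we have $\psi(p_m)\le\psi(q+mw)$, so $(p_m,q_m)/m$ is bounded. A subsequence converges to some $(k,l)\in K\times L$ with $k-l=w$. If $k$ and $l$ are both nonzero, then $\|p_m\|,\|q_m\|>2$ eventually, and $p_m\perp q_m$ by Lemmas \ref{lem:slide} and \ref{lem:angle}. So $k\perp l$ in every case.

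Apply this to $w=-z$ with $z\in K^*$. Then $\|k\|^2=-\ip zk\le0$, so $k=0$ and $z=l\in L$. Hence $L=K^*$, and symmetrically $K=L^*$.

Finally, let $v\in\partial L$ be a unit vector. Some unit vector $u\in K$ is orthogonal to $v$. For $w=u-v$, the uniqueness in Moreau's theorem gives $(k,l)=(u,v)$. Along the subsequence, the pairs $(\hat p_m,q_m)$ are eventually realized, with $\hat p_m\to u$ and $\hat q_m\to v$. Applying \eqref{eq:support} to them gives $\ip vp\ge\ip vu=0$.
\end{proof}

So far, nothing distinguishes $K$ from an arbitrary closed convex cone. Self-duality will come from profiles on which the two agents almost coincide.

\begin{theorem}\label{thm:two}
An admissible mechanism for two agents either has a dictator or is a $K$-mechanism for a self-dual cone $K$.
\end{theorem}

\begin{proof}
If $L=\R^d$, then $Q\supseteq L^+$ contains a peak of every location, so agent $1$ is a dictator. If $K=\R^d$, agent $2$ is a dictator. Assume neither holds, so that neither cone is $\{0\}$. We first prove that
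\begin{equation}\label{eq:self}
K=L\quad\text{and}\quad P,Q\subseteq K.
\end{equation}

\textbf{Case 1:} $d=1$.

Up to a reflection, $K=L=[0,\infty)$. Both $P$ and $Q$ contain $[1,\infty)$, and hence a peak of every nonnegative location. So a realized pair has $|q|=1$ if $p\ge q$, and $|p|=1$ if $p\le q$. That is, $\min\{p,q\}\in\{-1,1\}$.

Suppose that $-1\in P$. The realized pair with $p-q=-3/2$ has $p=\pm1$, and agent $2$ prefers $-1$. So $q=1/2\in Q$. Now consider the realized pair with $p-q=1/2$. It has $|q|=1$. It also has $|p|=1$, because $1/2\in Q$ is a peak of $-1/2$. This is impossible. Hence $-1\notin P$, and symmetrically $-1\notin Q$. So $\min\{p,q\}=1$ for all realized pairs, which gives \eqref{eq:self}.

\textbf{Case 2:} $d\ge2$.

We claim that
\begin{equation}\label{eq:perp}
\text{if $e\notin K\cup(-L)$, then $P\cap Q$ contains a unit vector orthogonal to $e$.}
\end{equation}
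Since $-e\notin K^*$, some unit vector $k\in K$ has $\ip ke>0$. For small $\epsilon>0$ we have $\|k-\epsilon e\|<1$, so the ray $\{tk:t\ge1\}\subseteq P$ contains a peak of $\epsilon e$. In the same way, since $e\notin L^*$, the set $Q$ contains a peak of $-\epsilon e$. So the realized pair with $p-q=\epsilon e$ has $\|p\|=\|q\|=1$, and therefore $\ip{p+q}e=0$. Letting $\epsilon\to0$ along a subsequence proves \eqref{eq:perp}.

Suppose that $K\subseteq\R u$ for a unit vector $u\in K$. Then $u^\perp\subseteq\partial L$, so $P\subseteq\R u$ by Lemma \ref{lem:dual}. Any $e\notin\R u$ with $\ip eu>0$ now contradicts \eqref{eq:perp}. Hence $K$ contains linearly independent vectors $k_1$ and $k_2$. Choose $z$ with $\ip z{k_1}>0>\ip z{k_2}$. Every line parallel to $z$ meets $L$ in a bounded set, so $L$ is the convex hull of $\partial L$. Lemma \ref{lem:dual} then gives $P\subseteq L^*=K$. Symmetrically, $Q\subseteq L$.

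Let $M=K\cap L$, so that $P\cap Q\subseteq M$. The realized pair with $p=q$ has $\|p\|=1$, because $P$ contains a unit vector. Thus $M\ne\{0\}$. Also $M$ contains no line, since $M\subseteq M^*$. So $M^*$ is the closure of its interior. Take $e\in\inte M^*$. It has a positive inner product with every nonzero vector of $M$. Therefore $e\notin-L$, and the conclusion of \eqref{eq:perp} fails for $e$. Hence $e\in K$. It follows that $L=K^*\subseteq M^*\subseteq K$. Symmetrically $K\subseteq L$, which proves \eqref{eq:self}.

\medskip
In both cases $K$ is self-dual. Suppose that a realized pair has $p=ru$ with $0\le r<1$, where $u\in K$ is a unit vector. For $r\le s\le1$ we have $(s-2)u\notin K$, so sliding shows that $(su,q)$ is realized. By Lemma \ref{lem:angle}, with the agents exchanged, $\|q\|\ge1$. But then $\{tq:t\ge1\}\subseteq K^+\subseteq Q$ is a ray of options that starts within distance $1$ of agent $1$. So she is satisfied, contradicting $r<1$.

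Hence $P=K^+$, and symmetrically $Q=K^+$. Strategyproofness now says exactly that every outcome is a $K$-compromise.
\end{proof}

\subsection{Any number of agents}

Let $f$ be admissible, with $n\ge2$. For a nonempty $T\subsetneq N$, merge $T$ into one agent and $N\setminus T$ into another. Let $K(T)$ be the asymptotic cone of the option set of $T$ in this two-agent mechanism. By Theorem \ref{thm:two}, there are three possibilities:
\begin{itemize}
\item $T$ is a dictator, and $K(T)=\R^d$;
\item $N\setminus T$ is a dictator, and $K(T)=\{0\}$, in which case we call $T$ \emph{powerless};
\item the merged mechanism is a $K$-mechanism, and $K(T)=K$ is self-dual.
\end{itemize}
Agent $i$ is influential exactly when $\{i\}$ is not powerless. In all three cases $K(N\setminus T)=K(T)^*$.

Suppose that the agents outside $T$ all report $x$, while those in $T$ report arbitrarily. By Lemma \ref{lem:merge}(b),
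\begin{equation}\label{eq:hull}
\|f(\x)-x\|\le1\ \text{ if $T$ is powerless,}\qquad f(\x)\in x+\overline{\conv}\,K^+\subseteq x+K\ \text{ if $K(T)=K$ is self-dual.}
\end{equation}
In particular, $T\subseteq T'\subsetneq N$ implies $K(T)\subseteq K(T')$.

Fixing the report of an agent destroys position invariance. The next lemma restores it by sending that agent to infinity.

\begin{lemma}\label{lem:inf}
Let $f$ be admissible, let $i\in N$, and let $\|e\|=1$. Suppose that for every $\x_{-i}$, the set of maximizers of $\ip\cdot e$ on $O_i(\x_{-i})$ is nonempty and compact. Then there is an admissible mechanism $h$ for the other agents such that $h(\x_{-i})$ is always one of these maximizers.
\end{lemma}

\begin{proof}
Take an orthonormal basis $e_1=e,e_2,\dots,e_d$. Let $A_0=O_i(\x_{-i})$, and let $A_r$ be the set of maximizers of $\ip\cdot{e_r}$ on $A_{r-1}$. Then $A_d$ is a single point, which we call $h(\x_{-i})$. Clearly $h$ is position invariant.

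Let $\x'_{-i}$ differ from $\x_{-i}$ only in the report of agent $j$, and define $A_r'$ accordingly. We prove the following for $r=1,\dots,d$: for every $z$, there are a point $y$ of $A_r$ nearest to $z$ and a point $y'$ of $A_r'$ nearest to $z$ with $\psi(y-x_j)\le\psi(y'-x_j)$. For $r=d$, this says that $h$ is strategyproof.

For large $t$, there are points $y_t$ of $A_{r-1}$ and $y_t'$ of $A'_{r-1}$, each nearest to $z+te_r$ in its set, with $\psi(y_t-x_j)\le\psi(y'_t-x_j)$. For $r>1$ this is the induction hypothesis. For $r=1$, take the outcomes of $f$ when agent $i$ reports $z+te$. They are nearest points because $z+te$ is at distance more than $2$ from both sets. For every $y^*\in A_r$, the inequality $\|y_t-z-te_r\|\le\|y^*-z-te_r\|$ reads
\[
\|y_t-z\|^2+2t\ip{y^*-y_t}{e_r}\le\|y^*-z\|^2 .
\]
Both terms on the left are nonnegative. So $y_t$ is bounded, and each of its limit points as $t\to\infty$ is a point of $A_r$ nearest to $z$. The same holds for $y'_t$. A common convergent subsequence completes the induction.
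\end{proof}

The next lemma rules out everything that resembles a median.

\begin{lemma}\label{lem:union}
The union of two disjoint powerless coalitions is a proper subset of $N$ and is powerless.
\end{lemma}

\begin{proof}
The complement of a powerless coalition is not powerless, so the union is proper. Merge the two coalitions into agents $2$ and $3$, and the rest into agent $1$. Then
\begin{equation}\label{eq:null}
f(x,z,x)\text{ and }f(x,x,z)\text{ are peaks of $x$, for all $x$ and $z$.}
\end{equation}
Suppose that $\Gamma=K(\{2,3\})\ne\{0\}$. Then $\Gamma$ is self-dual or equal to $\R^d$, so it has nonempty interior. Using Lemma \ref{lem:comp}(c) in the self-dual case,
\begin{equation}\label{eq:pull}
f(z-te,z,z)\text{ is a peak of $z$, for all $z$, all $e\in\Gamma$ and all $t\ge0$.}
\end{equation}

\textbf{Step 1:} We send agent $1$ to infinity.

Fix $x_2$, $x_3$ and a unit vector $e\in\Gamma$. Agent $3$ could report $x_2$, so by \eqref{eq:pull} the outcome $f(x_2-te,x_2,x_3)$ is within distance $\rho=1+2\|x_2-x_3\|$ of $x_2$. For large $t$ it is a nearest option for agent $1$. So every $y\in O_1(x_2,x_3)$ has $\|y-x_2+te\|\ge t-\rho$. Letting $t\to\infty$ gives $\ip{y-x_2}e\ge-\rho$.

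Now fix a unit vector $e\in\inte\Gamma$. The function $\ip\cdot{\tilde e}$ is bounded below on $O_1(x_2,x_3)$ for every $\tilde e$ near $e$. Hence $\ip\cdot e$ has compact sublevel sets there. Lemma \ref{lem:inf}, applied to $-e$, gives an admissible mechanism $g(x_2,x_3)$ that minimizes $\ip\cdot e$ over $O_1(x_2,x_3)$. Agent $1$ can report $x_2$ or $x_3$, so by \eqref{eq:null},
\[
\ip{g(x_2,x_3)}e\le1+\min\{\ip{x_2}e,\ip{x_3}e\}.
\]
Thus $g$ has no dictator, and it is a $K$-mechanism for a self-dual cone $K$. Taking $x_2=0$ shows that $\ip\cdot e\le1$ on $K^+$, so $-e\in K^*=K$. Since $e\in\inte\Gamma$, we can choose a unit vector $e'\in\Gamma$ near $e$ with $-e'\in\inte K$. There is then a $\delta>0$ such that $\ip k{e'}\le-\delta$ for all unit vectors $k\in K$.

\textbf{Step 2:} We send agent $3$ to infinity.

Agent $2$ could report $x_1$, so $\psi(f(\x)-x_2)\le\|x_1-x_2\|$ by \eqref{eq:null}. Hence $O_3(x_1,x_2)$ is compact. Lemma \ref{lem:inf} gives an admissible mechanism $h(x_1,x_2)$ that maximizes $\ip\cdot{e'}$ over it. Agent $3$ can report $x_1$ or $x_2$, so \eqref{eq:null} and \eqref{eq:pull} give
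\[
\ip{h(0,x_2)}{e'}\ge-1\ \text{ for all $x_2$},\qquad\ip{h(-te',0)}{e'}\ge-1\ \text{ for all $t\ge0$}.
\]
By the first inequality, agent $2$ is not a dictator of $h$. By the second, neither is agent $1$. So $h$ is an $L$-mechanism for a self-dual cone $L$, and the first inequality gives $e'\in L^*=L$.

\textbf{Step 3:} We consider the profile $(-te',0,te')$ for large $t$.

Agent $1$ has the option $k=g(0,te')$, and agent $3$ has the option $l=h(-te',0)$. Since $-e'\in K$ and $e'\in L$, Lemma \ref{lem:comp}(c) shows that both options satisfy agent $2$. So $k\in K$ and $l\in L$ are unit vectors, with $\ip k{e'}\le-\delta$ and $\ip l{e'}\ge0$. The outcome $y$ therefore satisfies
\[
2t\le\|y+te'\|+\|y-te'\|\le\|k+te'\|+\|l-te'\|\le\sqrt{t^2-2\delta t+1}+\sqrt{t^2+1}.
\]
The right-hand side is $2t-\delta+o(1)$, a contradiction.
\end{proof}

The next lemma is what separates the line from higher dimensions.

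\begin{lemma}\label{lem:three}
Let $d\ge2$ and let $K$ be self-dual. No admissible mechanism for three agents has $K(\{i\})=K$ for $i=1,2,3$.
\end{lemma}

\begin{proof}
Suppose that $f$ is such a mechanism. Merging any two agents gives a $K$-mechanism. By \eqref{eq:hull}, $f(\x)\in x_i+K$ for all $\x$ and $i$.

We first choose orthonormal $u,v\in K$ with $u+v\in\inte K$. A nonzero vector orthogonal to an interior point of $K$ lies outside $K\cup(-K)$. Its Moreau decomposition therefore consists of two nonzero orthogonal vectors of $K$. Normalize them and extend them to a maximal orthonormal family $u_1,\dots,u_m$ in $K$. Let $u=u_1$ and $v=(u_2+\dots+u_m)/\sqrt{m-1}$. By maximality, every nonzero $k\in K$ has a positive inner product with some $u_j$, and hence with $u+v$.

Next, suppose that one agent is at $y-tu$ and the other two are at $y-sv$ and $y-s'v$, where $t,s,s'\ge1$. We claim that the outcome is $y$. The agent at $y-s'v$ can obtain $y$ by reporting $y-sv$, by Lemma \ref{lem:comp}(a). The outcome lies in $y-tu+K\subseteq\{z:\ip{z-y}v\ge0\}$, and $y$ is the only point of this half-space within distance $s'$ of her. This proves the claim, which also holds with $u$ and $v$ exchanged.

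For $t\ge1$ and $\lambda\in\{0,1/2\}$, let $y_\lambda=f(\lambda v,-tv,-tu)$. Then $y_\lambda\in\lambda v+K$. By the claim, agent $3$ obtains $(1+\lambda)v$ by reporting $(1+\lambda)v-tu$. So $\|y_\lambda+tu\|^2\le(1+\lambda)^2+t^2$, that is,
\[
\|y_\lambda\|^2+2t\ip{y_\lambda}u\le(1+\lambda)^2 .
\]
For $\lambda=1/2$, together with $y_{1/2}\in v/2+K$, this gives $1/2\le\|y_{1/2}\|\le3/2$. For $\lambda=0$, the symmetric argument for agent $2$ also gives $\|y_0\|^2+2t\ip{y_0}v\le1$. Hence $\ip{y_0}{u+v}\le1/t$. Since $y_0\in K$ and $u+v\in\inte K$, we get $y_0\to0$ as $t\to\infty$.

So for large $t$ we have $\psi(y_0)>1/2\ge\psi(y_{1/2})$. Agent $1$, located at $0$, gains by reporting $v/2$, a contradiction.
\end{proof}

We need one more lemma. An agent who is satisfied whenever the others report the same point might, a priori, be overruled when they surround her.

\begin{lemma}\label{lem:dict}
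If $f$ is admissible and $K(\{1\})=\R^d$, then agent $1$ is a dictator.
\end{lemma}

\begin{proof}
By \eqref{eq:hull},
\begin{equation}\label{eq:ball}
\|f(\x)-x_1\|\le1\quad\text{for all }\x.
\end{equation}
Call a profile \emph{bad} if this inequality is strict, and suppose that there is a bad profile, with outcome $y$.

If $d=1$, let all the other agents report $y+1$. By Lemma \ref{lem:merge}(a), the outcome is then $y$ or $y+2$. Neither is a peak of agent $1$, which contradicts $K(\{1\})=\R$. From now on, let $d\ge2$.

\textbf{Step 1:} Given any reports of the others, agent $1$ can obtain every point $p$ with $\|p-x_j\|\ge1$ for all $j\ne1$.

We prove this for all admissible mechanisms satisfying \eqref{eq:ball}, by induction on $n$. For $n=1$ it follows from position invariance. For $n\ge2$, let $e$ be the direction of $x_n-p$. The option sets of agent $n$ are compact, so Lemma \ref{lem:inf} gives a mechanism $h$, which also satisfies \eqref{eq:ball}. By induction, $h(z,x_2,\dots,x_{n-1})=p$ for some $z$. Then $p$ maximizes $\ip\cdot e$ over $O_n(z,x_2,\dots,x_{n-1})$. So $p$ is the unique best option for agent $n$, and $f(z,x_2,\dots,x_n)=p$.

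\textbf{Step 2:} If a bad profile has outcome $y$ and $x_1=y+ru$, where $\|u\|=1$ and $0\le r<1$, then some other agent lies on the open ray $\{y+tu:t>0\}$.

Suppose not. Slide the agents $j\ne1$, one at a time, to positions $y+u_j$ with $\|u_j\|=1$ and $u_j\neq u$. (For an agent located at $y$, any such $u_j$ will do.) The outcome remains $y$, because the alternative $y+2u_j$ violates \eqref{eq:ball}. For the same reason, it remains $y$ when agent $1$ slides to $y+su$ with $r<s<1$. Since $\|2u-u_j\|>1$ for all $j$, for $s$ close to $1$ her peak $y+(1+s)u$ is at distance more than $1$ from all the others. By Step 1 she can obtain it, a contradiction.

\textbf{Step 3:} We perturb agent $1$ so that Step 2 fails.

By sliding as above and shifting, we obtain a bad profile with outcome $0$, in which $x_1=ru$ with $0\le r<1$, and $x_j=u_j$ is a unit vector for every $j\ne1$. Since $0$ is a best option for agent $1$, each of her options is at distance at most $r$ or at least $2-r$ from $ru$. Fix $s\in(r,1)$. For $z\notin\R u$ close to $su$, let $y_z=f(z,\x_{-1})$.

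By \eqref{eq:ball}, $\|y_z-ru\|\le1+\|z-ru\|<2-r$, and so $\|y_z-ru\|\le r$. Hence $\|y_z-z\|\le r+\|z-ru\|<1$, and the new profile is bad. Since $0$ is an option, $\|y_z-z\|\ge\|z\|$. The only point within distance $r$ of $ru$ and at distance at least $s$ from $su$ is $0$. So $y_z\to0$ as $z\to su$.

By Step 2, some $u_j$ lies on the open ray from $y_z$ through $z$. The direction of this ray tends to $u$. So for $z$ close enough to $su$, we have $u_j=u$, and $z$ lies between $y_z$ and $u$. Then
\[
\|u-y_z\|=\|u-z\|+\|z-y_z\|\ge\|u-z\|+\|z\|>1 .
\]
On the other hand, $\|u-y_z\|\le\|u-ru\|+\|ru-y_z\|\le1$, a contradiction.
\end{proof}

We can now prove the characterization.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Position invariance makes $f$ onto. So by Lemma \ref{lem:merge}(a), agents who all report the same point are satisfied. This settles $n=1$.

Let $n\ge2$, and let $C$ be the set of influential agents. By repeated use of Lemma \ref{lem:union}, $C$ is nonempty, and $N\setminus C$ is empty or powerless. If $C=\{i\}$, then $K(\{i\})=\R^d$, and Lemma \ref{lem:dict} gives (i).

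Suppose that $|C|\ge2$. For distinct $i,j\in C$,
\[
\{0\}\ne K(\{i\})\subseteq K(N\setminus\{j\})=K(\{j\})^*\ne\R^d .
\]
So the cones $K(\{i\})$ with $i\in C$ are all self-dual, and each is contained in every other. They therefore equal one cone $K$. Applying \eqref{eq:hull} to $T=N\setminus\{i\}$ gives
\begin{equation}\label{eq:veto}
f(\x)\in x_i+\overline{\conv}\,K^+\subseteq x_i+K\qquad\text{for all $\x$ and all $i\in C$.}
\end{equation}

\textbf{Case 1:} $d=1$.

Up to a reflection, $K=[0,\infty)$. Fix $\x$ and let $m=\max_{i\in C}x_i$. First let all the members of $C$ report $m$. The outcome is at least $m+1$ by \eqref{eq:veto}. It is at most $m+1$, by \eqref{eq:hull} if $C\ne N$ and by the first paragraph if $C=N$. Now move the members of $C$ to their locations in $\x$, one at a time. One of them stays at $m$, so the outcome is always at least $m+1$. At each step the moving agent has the option $m+1$, which is her unique best point of $[m+1,\infty)$. Hence $f(\x)=m+1$, and (ii) holds.

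\textbf{Case 2:} $d\ge2$.

If $|C|\ge3$, partition $N$ into three coalitions that each meet $C$. Each of them, say $T$, contains some $i\in C$ and misses some $j\in C$. So $K=K(\{i\})\subseteq K(T)\subseteq K(N\setminus\{j\})=K$. Merging the three coalitions contradicts Lemma \ref{lem:three}. So $|C|=2$, say $C=\{1,2\}$. If $n=2$, then (iii) holds by Theorem \ref{thm:two}.

Let $n\ge3$, and merge $N\setminus C$ into a powerless agent $3$. Her option sets $O_3(x_1,x_2)$ are compact, because agent $2$ can obtain a peak of $x_1$ by reporting $x_1$. For every unit vector $e$, Lemma \ref{lem:inf} gives an admissible mechanism $h_e(x_1,x_2)$ that maximizes $\ip\cdot e$ over $O_3(x_1,x_2)$. By \eqref{eq:veto}, its outcome lies in $(x_1+K)\cap(x_2+K)$. So $h_e$ has no dictator, and its self-dual cone is contained in $K$. Hence $h_e$ is a $K$-mechanism.

Let $G=G_K(x_1,x_2)$. We have shown that every linear function attains its maximum over $O_3(x_1,x_2)$ at a point of the compact set $G$. Thus $O_3(x_1,x_2)\subseteq\conv G$. By Lemma \ref{lem:merge}(b), the original mechanism satisfies $f(\x)\in\conv G$ for every $\x$.

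If $G$ is a single point, then $f(\x)\in G$. By Lemma \ref{lem:comp}(d), this already shows that $O_1(\x_{-1})\supseteq R(x_2)$ and $O_2(\x_{-2})\supseteq R(x_1)$ for every $\x$. If $G$ has several points, then by Lemma \ref{lem:comp}(b) we may assume that it lies on the unit sphere around $x_1$. Since $G\subseteq R(x_2)$, agent $1$ has a peak among her options, so $f(\x)$ lies on that sphere too. A point of a sphere is a convex combination of points of the sphere only in the trivial way. Hence $f(\x)\in G$, and (iii) holds.

\medskip
For the converse, in (i) take $f(\x)=x_i+be$ for a fixed unit vector $e$. In (iii), run Mechanism \ref{mech:cone} on agents $i$ and $j$. In (ii), consider the rule $\min_{i\in C}x_i-b$. A member of $C$ is either satisfied, or the facility is to the left of both her peaks and she can only move it further left. The other rule is symmetric.
\end{proof}

\subsection{Anonymity and group strategyproofness}

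\begin{corollary}
A deterministic, anonymous, position invariant and strategyproof mechanism exists if and only if $d=1$ or $n\le2$. For $d=1$ and every $n$, the only such mechanisms are $\min_ix_i-b$ and $\max_ix_i+b$.
\end{corollary}

\begin{proof}
For $n=1$, the admissible mechanisms are $x_1+be$ with $\|e\|=1$. For $n\ge2$, some agent is influential, so by anonymity all are. Hence $C=N$ in the proof of Theorem \ref{thm:main}, which gives the necessity and the form on the line. Existence follows from Theorems \ref{thm:cone} and \ref{thm:main}.
\end{proof}

As in \cite{FLZZ}, a mechanism is \emph{group strategyproof} if no coalition has a joint misreport that helps one member and hurts none. It is shown there that on the line, no such mechanism is both anonymous and position invariant. We can say what remains without anonymity, in every dimension.

\begin{corollary}
A deterministic, position invariant and strategyproof mechanism that is Pareto efficient or group strategyproof has a dictator.
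\end{corollary}

\begin{proof}
The mechanism is onto, so group strategyproofness implies Pareto efficiency. Suppose there is no dictator, and take $C$ and $K$ as in the proof of Theorem \ref{thm:main}. Place an agent $i\in C$ at $3e$, for a unit vector $e\in K$, and all the others at $0$. By \eqref{eq:veto}, the outcome is at distance at least $3$ from $0$. The point $2e$ satisfies agent $i$ and is strictly better for everybody else.
\end{proof}

\subsection{Social cost}

\begin{theorem}
For $n\ge2$ and $d\ge1$, every deterministic, position invariant and strategyproof mechanism has an approximation ratio of at least $n-1$ for the social cost. If $n\ge2+2b/c$, some such mechanism attains this bound.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} and Lemma \ref{lem:comp}(c), there are an agent $i$ and a unit vector $e$ such that agent $i$ is satisfied whenever she is at $te$, with $t>0$, and all the others are at $0$. On this profile the social cost is at least $(n-1)(t-2b)$. For $t\ge2b$, the point $be$ has social cost at most $nc+t$. Letting $t\to\infty$ gives the lower bound.

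For the upper bound, let $f(\x)=x_1+be$. Let $y^*$ be optimal, and let $\psi_j=\psi(y^*-x_j)$. Since $\|f(\x)-y^*\|\le2b+\psi_1$, the social cost of $f$ is at most
\[
nc+\sum_{j\ne1}(\psi_j+2b+\psi_1)\le nc+2b(n-1)+(n-1)\sum_j\psi_j .
\]
If $n\ge2+2b/c$, then $2b(n-1)\le(n-2)nc$. The right-hand side is then at most $(n-1)(nc+\sum_j\psi_j)$, which is $n-1$ times the optimum.
\end{proof}

\section{Generalizations and conclusion}

Our results show how scarce deterministic, position invariant mechanisms become once the preferred distance is positive, however small it is. We close by showing that the restriction to deterministic mechanisms is essential, and with some open questions.

\subsection{Randomized mechanisms}\label{sec:rand}

A randomized mechanism is \emph{truthful-in-expectation} if no agent can lower her expected cost by misreporting. On the line, \cite{FLZZ} obtained one by choosing a random peak of the median agent. Their mechanism extends to every dimension.

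\begin{mechanism}{Sphere}\label{mech:sphere}
Let $m$ be the coordinate-wise median of the reports, taking the lower median when $n$ is even. Output a uniformly random point at distance $b$ from $m$.
\end{mechanism}

We use the theorem of Gravin and Jia \cite{GJ}, which states that $\sum_i\|m-x_i\|\le\gamma\min_y\sum_i\|y-x_i\|$ in every dimension, where $\gamma=\sqrt{6\sqrt3-8}<1.55$.

\begin{theorem}
For all $n$ and $d$, Mechanism \ref{mech:sphere} is anonymous, position invariant and truthful-in-expectation. Its approximation ratio for the expected social cost is at most $\max\{\gamma,1+\gamma b/c\}$.
\end{theorem}

\begin{proof}
Anonymity and position invariance are clear. No misreport brings any coordinate of $m$ closer to the agent. So for truthfulness it suffices to show that $\mathbb E[\psi(ra+U)]$ is nondecreasing in $r\ge0$, where $a$ is a unit vector and $U$ is uniform on the unit sphere.

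Pair $U$ with $-U$, choosing the sign so that $\theta=\ip aU\ge0$, and let $D_\pm=\|ra\pm U\|$. Since $D_+\ge1$,
\[
\psi(ra+U)+\psi(ra-U)=\max\{D_++D_--2,\ D_+-D_-\}.
\]
The first expression is even and convex in $r$, so it is nondecreasing for $r\ge0$. For $r>0$, the second equals $4\theta/(\|a+U/r\|+\|a-U/r\|)$. Its denominator is even and convex in $1/r$, so this expression is nondecreasing in $r$ as well.

For the ratio, note that every peak $y$ of $m$ has $\psi(y-x_i)\le\|m-x_i\|$. Let $y^*$ be optimal and $\psi_i=\psi(y^*-x_i)$. The social cost is at most $nc+\gamma\sum_i\|y^*-x_i\|\le nc+\gamma nb+\gamma\sum_i\psi_i$, while the optimum is $nc+\sum_i\psi_i$.
\end{proof}

\subsection{Future work}

Position invariance is used throughout our proofs. We do not know what happens if it is replaced by \emph{unanimity}, which only requires that agents who all report the same point be satisfied. In particular, is there an anonymous, unanimous and strategyproof deterministic mechanism for three agents in the plane? It would also be interesting to classify the strategyproof ways of breaking ties in cases (i) and (iii) of Theorem \ref{thm:main}. Finally, self-duality is tied to the Euclidean norm and to a preferred distance shared by all agents. It is natural to ask what replaces it for other norms, or when the preferred distances differ.

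\end{document}
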